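\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\app}{\varepsilon_{\mathrm{app}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Characterizing Off-Policy Evaluation under Realizability\\
via Weighted Fitted \(Q\)-Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coverage and value-function realizability do not suffice for sample-efficient
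off-policy evaluation. Occupancy-weighted fitted \(Q\)-evaluation (FQE) avoids
this barrier by adding a model of the occupancy ratio. We determine which
assumptions on the environment can play this role, and we show that weighted
FQE can exploit all of them. Consider any class of finite environments whose
kernels share a small common component, such as a chance of termination or
reset. Up to polynomial factors, and logarithmic factors in the number of
states, three statements are equivalent. First, some estimator recovers the
policy value whenever \(Q^\pi\) is one of two given functions. Second, a
bounded number of half-spaces, with polynomial logarithm and inverse margin,
separates the class from any transition law that fails to identify the value.
Third, FQE with nonnegative, reward-free weights estimates \(Q^\pi\) over every
bounded convex function class. Sufficiency needs no common component. We also
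show that the barrier disappears for convex classes of environments. There,
concentrability alone gives weighted FQE a parametric rate over parametric
value classes, with no ratio model, no Bellman completeness, and no dependence
on the number of states.
\end{abstract}

\section{Introduction}

Fitted \(Q\)-evaluation (FQE) estimates the value function of a target policy
by a sequence of regressions on logged transitions. By analogy with supervised
learning, one might expect two assumptions to be enough: the regression class
contains \(Q^\pi\), and the data cover the target policy. They are not enough
for FQE or for any other method. Confirming a conjecture of \citet{chen2019},
\citet{foster2022} showed that choosing between just two candidate value
functions can require a number of samples polynomial in the number of states.

Positive results therefore assume more. One option is Bellman completeness,
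which ties a particular function class to the dynamics. The other is to
restrict the \emph{environment}, meaning the offline distribution and the
transition kernel, so that realizability suffices for every function class.
\citet{xie2021} bound the transition densities and use a tournament among
candidates. \citet{vdl2025} assume a model of the occupancy ratio and show that
weighting the regressions by this ratio makes FQE contract.

These results use different assumptions and different algorithms, and they
leave two questions open. Which restrictions on the environment make
realizability sufficient? Do some of them require a method other than weighted
FQE? We answer the first question with a necessary and sufficient condition.
Under the same hypotheses, the answer to the second is no.

The condition is geometric. Call a transition law \emph{blind} if it cannot
distinguish the zero value function from some other one with a different policy
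value. Concentrability places each environment in a half-space that lies away
from a given blind law, but this half-space depends on the unknown occupancy
ratio. Evaluation is possible exactly when the whole class can be covered by
such half-spaces and the logarithm of their number is small. Our contributions
are as follows.

\begin{enumerate}
\item \textbf{A characterization of learnability.}
For any class of environments with a common transition component, separation
from blind laws is necessary and sufficient for polynomial sample complexity
under realizability (Corollary~\ref{cor:equiv}).

\item \textbf{Universality of weighted FQE.}
Any estimator of the scalar policy value that solves two-candidate problems can
be converted into nonnegative, reward-free regression weights. With these
weights, FQE estimates the whole \(Q\)-function over any bounded convex class
and tolerates misspecification (Theorem~\ref{thm:main}). The weights need not
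approximate the occupancy ratio.

\item \textbf{Concentrability suffices for convex classes.}
On a union of \(m\) convex classes of environments with concentrability \(C\),
weighted FQE has statistical error of order
\((1-\gamma)^{-3/2}\sqrt{C\log(mN)/n}\), where \(N\) is a covering number of
the value class (Theorem~\ref{thm:convex}). Realizability of the ratio in a
finite class is a special case.
\end{enumerate}

\subsection{Related Work}

\paragraph{Weighted Bellman regression.}
Our starting point is the occupancy-weighted FQE of \citet{vdl2025}. Their
weights come from fitted occupancy-ratio evaluation \citep{vdl2026}, which
requires a convex class of log-ratios that approximates the true log-ratio.
Minimax methods also use a ratio class \citep{uehara2020}. For linear features,
\citet{kolter2011} chooses the sampling distribution to ensure stability
instead of matching the occupancy, and our weights are of this kind.
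\citet{li2026} learn per-sample weights by moment matching and bound the value
error through the second moment of those weights. These works show that
suitable weights are sufficient. We show that they can be learned whenever
evaluation is possible at all.

\paragraph{Limits of realizability.}
The closest prior work is that of \citet{jia2024}, who give upper and lower
bounds in terms of concentrability in an aggregated model. Their lower bound
concerns a family of block MDPs constructed from that model. It does not decide
whether a \emph{prescribed} class is learnable: one known environment can have
a bounded occupancy ratio and exponentially large aggregated concentrability.
\citet{amortila2026} identify a related coverage parameter for linear
evaluation. For policy optimization, \citet{liu2026} separate decision
complexity from value-estimation error and list sufficient conditions for
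controlling the latter. We know of no earlier necessary and sufficient
condition for a general class of environments.

\paragraph{Proof techniques.}
Necessity uses the hybrid argument of \citet{yao1982}, in the manner of
reductions from learning to refutation \citep{vadhan2017,kothari2018}. The
rewards that we plant on the common component are related to the auxiliary
states in the lower bound of \citet{jia2024}. Covers relative to a reference
law, combined with multiplicative weights, appear in the characterization of
statistical query complexity by \citet{feldman2017}; see also
\citet{hardt2010}. The occupancy stopped at an uncovered set appears in
\citet{vdl2026}. Our treatment of convex classes draws on testing between
convex hypotheses \citep{lecam1973}, defensive forecasting \citep{vovk2005},
and the product update of \citet{cesa2007}.

\subsection{Preliminaries}

Fix finite state and action spaces \(\mathcal S\) and \(\mathcal A\), a
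discount \(\gamma\in(0,1)\), and a target policy \(\pi\). Let \(\xi\) be the
known initial state-action distribution under \(\pi\). Set
\[
\cX:=\mathcal S\times\mathcal A,\qquad
\cZ:=\cX\times\mathcal S,\qquad
H:=\frac1{1-\gamma},\qquad
L:=\log(4|\cZ|).
\]
Thus \(L\) is, up to a constant, the number of bits in one transition. We write
\(Mg\) or \(M[g]\) for the expectation of \(g\) under a law \(M\). The letter
\(c\) denotes absolute constants.

An \emph{environment} consists of an offline distribution \(\nu\) on \(\cX\) and
a kernel \(P(s'\mid x)\). We denote it by its transition law
\(M=\nu\otimes P\) on \(\cZ\). The learner knows a class \(\cM\) that contains
the environment.

\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,series=cond]
\item \label{c:data}\textbf{Independent transitions.}
The tuples \((X_i,R_i,S_i')\), \(i\le n\), are i.i.d., with
\(Z_i:=(X_i,S_i')\sim M\). The reward lies in \([-1,1]\), and its conditional
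law given \(Z_i\) is unknown and unrestricted.
\end{enumerate}
This condition is in force throughout. Let \(r_0\) be the mean reward on
\(\cX\), let \((\pi u)(s):=\sum_a\pi(a\mid s)u(s,a)\), and let
\(P_\pi u:=P(\pi u)\). The \(Q\)-function solves
\(Q^\pi=r_0+\gamma P_\pi Q^\pi\), and the policy value is \(J:=\xi Q^\pi\).
For \(u:\cX\to\mathbb R\), define the temporal difference
\[
D_u(x,s'):=u(x)-\gamma(\pi u)(s').
\]
If \(0\le u\le1\), then \(|D_u|\le1\).

Our benchmark is a very weak evaluation task. Let \(n_\star(\varepsilon)\) be
the least \(n\ge1\) with the following property. For every
\(f:\cX\to[0,1]\), some estimator \(\widehat J\) based on \(n\) observations
satisfies
\[
\Pr(|\widehat J-J|\le\varepsilon)\ge2/3
\quad\text{for every \(M\in\cM\) and every reward law with }
Q^\pi\in\{0,f\}.
\]
The estimator may be randomized and may depend on \(f\) and \(\cM\) in any way.
Nothing is required of it outside \(\cM\).

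\subsection{Concentrability and Blind Laws}

An environment has concentrability \(C\) if its discounted occupancy
\(\mu:=(1-\gamma)\sum_{t\ge0}\gamma^t\xi P_\pi^t\) satisfies \(\mu\le C\nu\).
The ratio \(w_M:=\mu/\nu\), set to zero where \(\nu=0\), then obeys
\begin{equation}\label{eq:flow}
M[w_MD_u]=(1-\gamma)\,\xi u\qquad\text{for every }u.
\end{equation}

\begin{definition}[Blind laws and separation]
Let \(\beta,\tau\in(0,1]\) and \(d\ge0\). A law \(\overline M\) on \(\cZ\) is
\emph{\(\beta\)-blind} if there is a witness \(h:\cX\to[0,1]\) with
\[
\xi h\ge\beta,\qquad
\E_{\overline M}[D_h\mid X]=0\quad\overline M\text{-almost surely}.
\]
The class \(\cM\) is \emph{\((\beta,\tau,d)\)-separated} if, for every
\(\beta\)-blind \(\overline M\), there is a set \(\cG\) of at most \(e^d\)
functions \(\cZ\to[-1,1]\) such that
\[
\max_{g\in\cG}\,(M-\overline M)g\ge\tau\qquad\text{for every }M\in\cM.
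\]
\end{definition}

Under a blind law, the value functions \(0\) and \(h\) generate the same data.
Note that \(\overline M\) need not belong to \(\cM\), and that separation
involves neither the rewards nor a value class.

If \(M\) has concentrability \(C\), then \eqref{eq:flow} shows that
\(g=w_MD_h/C\) gives \((M-\overline M)g\ge\beta/(HC)\). Concentrability
therefore supplies the margin \(\tau\). It gives no control of \(d\), because
this \(g\) depends on \(M\).

\section{Weighted Fitted \(Q\)-Evaluation}

\subsection{Population Balance and Contraction}

\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,resume=cond]
\item \label{c:class}\textbf{Bounded convex class.}
The class \(\cF\subseteq[-1,1]^{\cX}\) is nonempty, closed, and convex.
\end{enumerate}
Let \(\app:=\min_{f\in\cF}\|f-Q^\pi\|_\infty\). For \(\alpha\in(0,1]\), let
\(\cF_\alpha\subseteq\cF\) be a smallest \(\alpha\)-net in the supremum norm,
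and write \(N=N(\alpha):=|\cF_\alpha|\). Define
\[
\cU_\cF:=\{(f-f')^2/4:f,f'\in\cF_\alpha\}.
\]

\begin{definition}[Balancing weight]
Let \(\cU\) be a finite set of functions \(\cX\to[0,1]\). A function \(w\ge0\)
on \(\cX\) \emph{balances \(\cU\) under \(M\) with tolerance \(\kappa\)} if
\[
Mw\le2,\qquad
M[wD_u]\ge(1-\gamma)\,\xi u-\kappa\quad\text{for every }u\in\cU.
\]
\end{definition}

This relaxes \eqref{eq:flow} to finitely many inequalities. For \(u=v^2/4\),
Jensen's inequality turns the balance inequality into
\[
(1-\gamma)\|v\|_{2,\xi}^2+\gamma\|P_\pi v\|_{2,w\nu}^2
\le\|v\|_{2,w\nu}^2+4\kappa.
\]
Up to the tolerance, the Bellman operator thus contracts by \(\sqrt\gamma\)
along \(v\) in the weighted norm, and this norm controls the error under
\(\xi\). These are the two properties of the occupancy ratio that FQE needs.

\subsection{Empirical Weighted FQE}

A \emph{weighting rule bounded by \(B\)} assigns weights
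\(W_i=w_i(X_i)\in[0,B]\), where the function \(w_i\) is determined by
\(Z_1,\dots,Z_{i-1}\). A fixed function \(w\) is one such rule. Rules do not
use rewards. Define
\[
\overline W:=\frac1n\sum_iW_i,\qquad
\|v\|_W^2:=\frac1n\sum_iW_iv(X_i)^2,\qquad
\|v\|_{W+}^2:=\frac1n\sum_iW_i\,(\pi v^2)(S_i').
\]
With \(\theta:=(1-\gamma)/8\), the \emph{imbalance} of the weights is
\begin{equation}\label{eq:imb}
I(W):=\sup_{v\in\cF-\cF}
\Bigl[(1-\theta)\bigl\{(1-\gamma)\|v\|_{2,\xi}^2+\gamma\|v\|_{W+}^2\bigr\}
-(1+\theta)\|v\|_W^2\Bigr]\ge0.
\end{equation}

\begin{algorithm}[ht]
\caption{\textbf{Balance-Weighted Fitted \(Q\)-Evaluation}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data, class \(\cF\), \(m\) weighting rules, number of iterations \(K\)
\STATE Among rules with \(\overline W\le4\), select one that minimizes
\(I(W)\); if there is none, set \(W\equiv0\)
\STATE Choose any \(\widehat Q^{(0)}\in\cF\)
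\FOR{\(k=0,\dots,K-1\)}
\STATE \(\widehat Q^{(k+1)}\in\argmin_{f\in\cF}
\sum_iW_i\{R_i+\gamma(\pi\widehat Q^{(k)})(S_i')-f(X_i)\}^2\)
\ENDFOR
\ENSURE \(\widehat Q^{(K)}\)
\end{algorithmic}
\end{algorithm}

The selection step and all regressions use the same sample. The next bound
holds in every environment, with no coverage assumption.

\begin{lemma}[Error in terms of imbalance]\label{lem:fqe}
Assume Condition~\ref{c:class}. Fix \(m\) rules bounded by \(B\) and
\(\delta\in(0,1)\), and set \(\Lambda:=\log(4mN^2/\delta)\). With probability
at least \(1-\delta/2\), for every rule with \(\overline W\le4\) and every
\(K\), the iterates computed with that rule satisfy
\[
\|\widehat Q^{(K)}-Q^\pi\|_{2,\xi}^2
\le c\left\{He^{-K/(2H)}+H^2\bigl(I(W)+\alpha\bigr)
+H^3\app^2+\frac{H^3B\Lambda}{n}\right\}.
\]
\end{lemma}

\section{Theoretical Guarantees}

\subsection{From Arbitrary Estimators to Separation}

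The necessity direction uses one structural condition.

\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,resume=cond]
\item \label{c:common}\textbf{Common transition component.}
There are \(\eta\in(0,1]\) and a kernel \(P_0\) such that
\(P(s'\mid x)\ge\eta P_0(s'\mid x)\) for all \(x,s'\) and all environments in
\(\cM\).
\end{enumerate}
The condition holds if, with probability \(\eta\), each step ends the episode,
resets to a fixed distribution, or leaves the state unchanged. In particular,
it is automatic when part of the discounting represents termination. The rest
of the kernel is unrestricted, and our bounds are polynomial in \(1/\eta\).
Proposition~\ref{prop:hard} shows that the condition cannot be dropped from the
next theorem.

\begin{theorem}[Separation is necessary]\label{thm:nec}
Assume Condition~\ref{c:common}. Let \(\beta\in(0,1]\), and suppose that
\(n_0:=n_\star(\eta\beta/3)\) is finite. Then \(\cM\) is
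\((\beta,\,1/(2n_0),\,n_0L)\)-separated.
\end{theorem}

The proof plants the witness of a blind law as a value function, using rewards
that are biased only on the common component. An estimator that detects the
plant must be sensitive to one reward. That sensitivity is a function of \(X\)
alone, and it yields a separating half-space.

\subsection{From Separation to Weights}

Separating functions may change sign and may depend on the next state, so they
cannot serve as regression weights. The next result converts them into weights.

\begin{theorem}[A small class of balancing weights]\label{thm:weights}
Let \(\cM\) be \((\beta,\tau,d)\)-separated, and let \(\cU\) be a finite set of
functions \(\cX\to[0,1]\). There is a set \(\cW\) of functions
\(\cX\to[0,4/\tau]\) with
\[
\log|\cW|\le\frac{32H^2L}{\beta^2\tau^2}\bigl\{d+\log(|\cU|+2)\bigr\}
\]
such that, for every \(M\in\cM\), some \(w\in\cW\) balances \(\cU\) under \(M\)
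with tolerance \(2\beta/H\).
\end{theorem}

Each member of \(\cW\) is a stopped occupancy ratio in an auxiliary model, which
may be far from the true environment. Together,
Theorems~\ref{thm:nec} and~\ref{thm:weights} show that a weak form of ratio
realizability is necessary for evaluation.

\subsection{Main Finite-Sample Guarantee}

\begin{theorem}[Universality of weighted FQE]\label{thm:main}
Assume Condition~\ref{c:class}, and let \(\delta\in(0,1)\).
\begin{enumerate}[label=(\alph*)]
\item Suppose that \(\cM\) is \((\beta,\tau,d)\)-separated. Run
Algorithm~\ref{alg} with the weights that Theorem~\ref{thm:weights} provides
for \(\cU_\cF\). For every \(M\in\cM\) and every reward law, with probability
at least \(1-\delta\),
\[
\|\widehat Q^{(K)}-Q^\pi\|_{2,\xi}^2
\le c\left\{He^{-K/(2H)}+H\beta+H^2\alpha+H^3\app^2
+\frac{H^5L\{d+\log(2N/\delta)\}}{\beta^2\tau^3n}\right\}.
\]
\item There is an absolute constant \(c_0>0\) with the following property.
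Assume Condition~\ref{c:common}, let \(\varepsilon\in(0,1]\), and set
\[
n_0:=n_\star(c_0\eta\varepsilon^2/H)<\infty,\qquad
\alpha:=c_0\varepsilon^2/H^2.
\]
There is a set of fixed weights such that, if
\(K\ge cH\log(2H/\varepsilon)\) and
\[
n\ge c\,\frac{H^7n_0^3L}{\varepsilon^6}\bigl\{n_0L+\log(2N/\delta)\bigr\},
\]
then for every \(M\in\cM\) and every reward law, with probability at least
\(1-\delta\), Algorithm~\ref{alg} satisfies
\[
\|\widehat Q^{(K)}-Q^\pi\|_{2,\xi}\le\varepsilon+cH^{3/2}\app.
\]
\end{enumerate}
\end{theorem}

The hypothesis of part (b) concerns a scalar, two candidates, and exact
realizability. Its conclusion concerns the whole function and a general,
possibly misspecified class. No coverage factor multiplies \(\app\).

To state the characterization, consider a collection of problems
\((\mathcal S,\mathcal A,\gamma,\pi,\xi,\cM,\eta)\), each satisfying
Condition~\ref{c:common}. Call a quantity \emph{polynomial in} some arguments
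if one polynomial in those arguments and in \(H\), \(L\), and \(1/\eta\) bounds
it over the whole collection.

\begin{corollary}[Characterization of learnability]\label{cor:equiv}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The sample size \(n_\star(\varepsilon)\) is polynomial in
\(1/\varepsilon\).
\item For every \(\beta\in(0,1]\), the class \(\cM\) is
\((\beta,\tau,d)\)-separated with \(1/\tau\) and \(d\) polynomial in
\(1/\beta\).
\item For every finite \(\cU\) and \(\kappa\in(0,1]\), there is a set \(\cW\)
that contains, for each \(M\in\cM\), a weight balancing \(\cU\) under \(M\)
with tolerance \(\kappa\). Both \(\log|\cW|\) and
\(\max_{w\in\cW}\|w\|_\infty\) are polynomial in \(1/\kappa\) and
\(\log|\cU|\).
\item For every \(\cF\) satisfying Condition~\ref{c:class},
Algorithm~\ref{alg} with suitable rules has \(L^2(\xi)\) error at most
\(\varepsilon\), with probability at least \(2/3\), whenever \(M\in\cM\) and
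\(Q^\pi\in\cF\). Its sample size is polynomial in \(1/\varepsilon\) and
\(\log N(c_0\varepsilon^2/H^2)\).
\end{enumerate}
The implications (ii)\(\Rightarrow\)(iii)\(\Rightarrow\)(iv)\(\Rightarrow\)(i)
do not use Condition~\ref{c:common}.
\end{corollary}

\textbf{Adaptation to unknown structure.}
Suppose that each of \(m\) classes satisfies Condition~\ref{c:common} and is
handled by its own estimator, and that we do not know which class contains the
environment. The estimators need give no sign of failure, so it is unclear how
to choose among them. However, a union of \(m\) classes that are
\((\beta,\tau,d)\)-separated is \((\beta,\tau,d+\log m)\)-separated. By
Theorems~\ref{thm:nec} and~\ref{thm:main}(a), one run of weighted FQE handles
all the classes, at a cost logarithmic in \(m\).

\textbf{Convexity of the value class.}
A finite class of \(p\) functions with values in \([-1,1]\) can be replaced by
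its convex hull. By Hoeffding's inequality and a union bound over \(\cX\),
every point of the hull is uniformly within \(\alpha\) of an average of
\(\lceil2L/\alpha^2\rceil\) members. Hence
\(\log N(\alpha)\le\lceil2L/\alpha^2\rceil\log p\), and the sample size remains
polynomial in \(\log p\).

\subsection{Convex Classes of Environments}

The exponents in Theorem~\ref{thm:main} are large because the class is
arbitrary. Convex classes admit a direct construction with a much better rate.

\begin{enumerate}[label=\textbf{C\arabic*},ref=C\arabic*,resume=cond]
\item \label{c:convex}\textbf{Convex pieces with coverage.}
We have \(\cM=\cM_1\cup\dots\cup\cM_m\), where the transition laws in each
\(\cM_j\) form a convex set. Every environment in \(\cM\) has concentrability
\(C\), where \(C\ge2\).
\end{enumerate}

\begin{theorem}[Concentrability suffices under convexity]\label{thm:convex}
Assume Conditions~\ref{c:class} and~\ref{c:convex}. There are \(m\) weighting
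rules bounded by \(C\) such that, for every \(M\in\cM\), every reward law, and
every \(\delta\in(0,1)\), with probability at least \(1-\delta\),
Algorithm~\ref{alg} satisfies
\[
\|\widehat Q^{(K)}-Q^\pi\|_{2,\xi}^2
\le c\left\{He^{-K/(2H)}+H^2\alpha+H^3\app^2
+\frac{H^3C\log(2mN/\delta)}{n}\right\}.
\]
\end{theorem}

This bound involves neither \(L\) nor \(\eta\). If \(\cF\) lies in a
\(p\)-dimensional linear space, then \(\alpha=1/n\) gives a statistical error
of order \(H^{3/2}\sqrt{C(p\log n+\log m)/n}\) at constant confidence.

\section{Examples}

\noindent\textbf{Ratio realizability.}
For a fixed function \(w\), the requirement that \(w\) solve \eqref{eq:flow} is
linear in \(M\). Realizability in any set of \(m\) ratios bounded by \(C\)
therefore implies Condition~\ref{c:convex}. The ratios need no lower bound and
no convex structure.

\medskip
\noindent\textbf{A convex class without a ratio model.}
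Fix \(\nu\) with \(\xi\le C_0\nu\). Consider all kernels for which some
nonnegative kernel \(\Gamma\) satisfies
\[
P_\pi(x'\mid x)\le C_0\nu(x')+\Gamma(x'\mid x),\qquad\nu\Gamma\le\nu.
\]
This class is convex. Induction gives \(\xi P_\pi^t\le(t+1)C_0\nu\), so
Theorem~\ref{thm:convex} applies with \(m=1\) and \(C=\max\{2,HC_0\}\). For
example, with one action and uniform \(\nu\), the class contains every mixture
of a permutation with a kernel of density at most \(C_0\). Its transition
densities can be as large as \(|\mathcal S|\), and for \(C_0>1\) its ratios
fill a set of dimension \(|\mathcal S|-1\).

\medskip
\noindent\textbf{Pushforward concentrability.}
The next result covers the condition of \citet{xie2021} when \(\nu\) is
unknown.

\begin{proposition}\label{prop:push}
The class of all environments with \(\xi\le C\nu\) and
\(P_\pi(\cdot\mid x)\le C\nu\) for every \(x\) is
\((\beta,\,\beta^2/(9CH^2),\,L)\)-separated for every \(\beta\in(0,1]\).
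\end{proposition}

\noindent\textbf{A covered class that is not separated.}
We adapt the planted construction of \citet{foster2022}. There is one action.
The states are \(i\), \((i,+1)\), and \((i,-1)\) for \(1\le i\le p\), together
with \(z\) and \(y\). Let \(\xi\) be uniform on the states \(i\). Set
\(\nu(z)=1/4\) and \(\nu(y)=0\), and give every other state mass \(1/(4p)\).
For \(\omega\in\{\pm1\}^p\), the transitions are
\[
i\to(i,\omega_i)\to z\to z,\qquad(i,-\omega_i)\to y\to y,
\]
except that each step is redirected to \(z\) with probability
\(\eta\in[0,1/2]\). Each of these environments has concentrability \(4\).

\begin{proposition}\label{prop:hard}
If this class is \((\gamma^2/8,\tau,d)\)-separated, then \(d\ge8p\tau^2/9\).
For \(\eta>0\), it follows that
\(n_\star(\eta\gamma^2/24)\ge\{2p/(9L)\}^{1/3}\). For \(\eta=0\), in contrast,
\(n_\star(\varepsilon)\le\lceil108H^2/\varepsilon^2\rceil\) for every \(p\).
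\end{proposition}

Theorem~\ref{thm:nec} thus recovers the \(|\mathcal S|^{1/3}\) dependence in
the lower bound of \citet{foster2022}, up to a logarithm. The case \(\eta=0\)
explains Condition~\ref{c:common}. With exactly deterministic transitions, the
next state is itself a function of \(X\), and an estimator can use this fact
even though the class is not separated.

\section{Discussion}

For classes with a common transition component, evaluation under realizability
is sample-efficient exactly when the class is separated from blind laws. In
that case, changing the weights of FQE is enough. The weights only have to
balance the squared differences of the fitted class, and this can be possible
when the occupancy ratio cannot be estimated.

The characterization has several limits. It is a polynomial equivalence, and we
do not claim that its exponents are optimal. It is statistical: constructing
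and searching \(\cW\) may take exponential time. We do not know whether the
factor \(L\) is needed in Theorem~\ref{thm:main}. Necessity uses rewards that
may depend on the next state. Finally, the result concerns assumptions on the
environment that work for every value class, so it does not cover conditions,
such as Bellman completeness, that refer to one particular class. We leave
analogous characterizations for trajectory data and for policy optimization
open.

\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\paragraph{Appendix roadmap.}
Appendix~\ref{app:tech} analyzes Algorithm~\ref{alg} and proves a dichotomy for
a single transition law. Appendix~\ref{app:main} proves the main results, and
Appendix~\ref{app:ex} treats the examples. We use two standard facts.
Hoeffding's lemma states that a centered variable \(Y\) in an interval of
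length \(l\) satisfies \(\E e^{tY}\le e^{t^2l^2/8}\). The minimax theorem
\citep{sion1958} gives \(\min_w\sup_M\Psi=\sup_M\min_w\Psi\) when \(\Psi\) is
affine in each argument, \(w\) ranges over a compact convex set, and \(M\)
ranges over a convex set, both finite-dimensional.

\section{Technical Lemmas}\label{app:tech}

\subsection{Error of the Weighted Iteration}

\begin{proof}[Proof of Lemma~\ref{lem:fqe}]
Let \(f^\star\in\cF\) attain \(\app\), and set
\[
\zeta_i:=R_i+\gamma(\pi f^\star)(S_i')-f^\star(X_i),\qquad
\bar\zeta_i:=\E[\zeta_i\mid X_i],\qquad
\zeta_i^\circ:=\zeta_i-\bar\zeta_i.
\]
The Bellman equation gives \(|\bar\zeta_i|\le2\app\). Given \(X_i\) and the
earlier observations, \(\zeta_i^\circ\) is centered and lies in an interval of
length \(4\). Write
\(\langle v,\zeta\rangle:=n^{-1}\sum_iW_iv(X_i)\zeta_i\).

\emph{Step 1: The noise term.}
Fix a rule and \(\tilde v\in\cF_\alpha-f^\star\). By Hoeffding's lemma and
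\(W_i^2\le BW_i\), for every \(t>0\),
\[
\E\exp\bigl\{tn\langle\tilde v,\zeta^\circ\rangle
-2t^2Bn\|\tilde v\|_W^2\bigr\}\le1.
\]
Take \(t=\theta/(16B)\). By Markov's inequality and a union bound, with
probability at least \(1-mNe^{-\Lambda}\ge1-\delta/2\), all rules and all
\(\tilde v\) satisfy
\[
2\langle\tilde v,\zeta^\circ\rangle
\le\frac\theta4\|\tilde v\|_W^2+\frac{32B\Lambda}{\theta n}.
\]
Work on this event, with a rule for which \(\overline W\le4\). Given
\(v\in\cF-f^\star\), choose \(\tilde v\) with
\(\|v-\tilde v\|_\infty\le\alpha\). Then
\[
\|\tilde v\|_W^2\le2\|v\|_W^2+8\alpha^2,\qquad
2\langle v-\tilde v,\zeta^\circ\rangle\le32\alpha,\qquad
2\langle v,\bar\zeta\rangle\le\frac\theta2\|v\|_W^2+\frac{32\app^2}{\theta}.
\]
Combining these bounds gives
\begin{equation}\label{eq:noise}
2\langle v,\zeta\rangle\le\theta\|v\|_W^2+E,\qquad
E:=33\alpha+\frac{32}{\theta}\Bigl(\app^2+\frac{B\Lambda}{n}\Bigr).
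\end{equation}

\emph{Step 2: The recursion.}
Let \(v_k:=\widehat Q^{(k)}-f^\star\) and \(e_k:=\|v_k\|_W^2\). The first-order
condition for the regression over the convex set \(\cF\), tested at
\(f^\star\), is
\[
e_{k+1}\le\frac\gamma n\sum_iW_iv_{k+1}(X_i)(\pi v_k)(S_i')
+\langle v_{k+1},\zeta\rangle.
\]
Using \(2ab\le a^2+b^2\) and \((\pi v)^2\le\pi v^2\), we obtain
\(e_{k+1}\le\gamma^2\|v_k\|_{W+}^2+2\langle v_{k+1},\zeta\rangle\). By
\eqref{eq:imb} and \eqref{eq:noise},
\[
(1-\theta)e_{k+1}\le\gamma\,\frac{(1+\theta)e_k+I(W)}{1-\theta}+E.
\]
Since \(\gamma=1-8\theta\),
\[
\frac{\gamma(1+\theta)}{(1-\theta)^2}\le\frac{1-7\theta}{1-2\theta}
\le1-5\theta\le1-\frac1{2H}.
\]
Hence \(e_{k+1}\le\{1-1/(2H)\}e_k+2I(W)+2E\). As \(e_0\le16\), this yields
\[
e_K\le16e^{-K/(2H)}+4H\{I(W)+E\}.
\]
A second use of \eqref{eq:imb} gives
\(\|v_K\|_{2,\xi}^2\le2H\{e_K+I(W)\}\). The claim follows from
\(\|\widehat Q^{(K)}-Q^\pi\|_{2,\xi}^2\le2\|v_K\|_{2,\xi}^2+2\app^2\).
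\end{proof}

\subsection{Rules with Small Imbalance}

Let \(B\ge2\), \(\lambda:=\theta/B\), and \(\cU^*:=\cU_\cF\cup\{*\}\). For
\(w:\cX\to[0,B]\), define functions on \(\cZ\) by
\[
\ell_{w,u}:=(1-\gamma)\,\xi u-wD_u\quad(u\in\cU_\cF),\qquad
\ell_{w,*}:=w-2.
\]
They take values in \([-B,B]\). For a rule \((w_i)\), define
\[
A_i(u):=\prod_{j\le i}\{1+\lambda\ell_{w_j,u}(Z_j)\}>0,\qquad A_0(u):=1.
\]
For \(\kappa\ge0\), call the rule \emph{\(\kappa\)-balanced} under \(M\) if
\[
\E\sum_{u\in\cU^*}A_n(u)\le|\cU^*|\,e^{\lambda n\kappa}.
\]
A fixed \(w\) that balances \(\cU_\cF\) with tolerance \(\kappa\) is
\(\kappa\)-balanced, because
\(\E A_n(u)=(1+\lambda M\ell_{w,u})^n\le e^{\lambda n\kappa}\).

\begin{lemma}[One balanced rule suffices]\label{lem:bal}
Assume Condition~\ref{c:class}. Suppose that the \(m\) rules are bounded by
\(B\ge2\) and that one of them is \(\kappa\)-balanced under \(M\). With
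probability at least \(1-\delta\), Algorithm~\ref{alg} satisfies
\[
\|\widehat Q^{(K)}-Q^\pi\|_{2,\xi}^2
\le c\left\{He^{-K/(2H)}+H^2(\kappa+\alpha)+H^3\app^2
+\frac{H^3B\Lambda}{n}\right\}.
\]
\end{lemma}

\begin{proof}
Let \(\Delta:=\kappa+B\Lambda/(\theta n)\). The squared error never exceeds
\(8+2\app^2\), so we may assume \(\Delta\le1\). Consider the balanced rule.
Since \(|\cU^*|\le2N^2\), Markov's inequality gives, with probability at least
\(1-\delta/2\), that \(\log A_n(u)\le\Lambda+\lambda n\kappa\) for all \(u\).
For \(|t|\le\theta\), we have \(\log(1+t)\ge t-t^2\ge t-\theta|t|\). Therefore
\begin{equation}\label{eq:prod}
\frac1n\sum_i\bigl\{\ell_{w_i,u}(Z_i)-\theta|\ell_{w_i,u}(Z_i)|\bigr\}
\le\Delta\qquad(u\in\cU^*).
\end{equation}
For \(u=*\), this gives \((1-\theta)\overline W\le2(1+\theta)+1\), so
\(\overline W\le4\).

For \(u=\tilde v^2/4\in\cU_\cF\), use
\[
|\ell_{w_i,u}(Z_i)|\le(1-\gamma)\xi u+\gamma W_i(\pi u)(S_i')+W_iu(X_i).
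\]
Then \eqref{eq:prod} shows that the bracket in \eqref{eq:imb} is at most
\(4\Delta\) at \(\tilde v\). Every \(v\in\cF-\cF\) has such a \(\tilde v\) with
\(\|v^2-\tilde v^2\|_\infty\le8\alpha\). Because \(\overline W\le4\), passing
from \(\tilde v\) to \(v\) changes the bracket by at most \(64\alpha\). The
balanced rule thus has \(I(W)\le4\Delta+64\alpha\), and so does the selected
rule. Now apply Lemma~\ref{lem:fqe}.
\end{proof}

\subsection{A Dichotomy for One Transition Law}

\begin{lemma}[Nearly blind or balanced]\label{lem:dich}
Let \(\widehat M\) be a law with full support on \(\cZ\), let \(B>1\), and let
\(\beta\in(0,1]\). At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There is a \(\beta\)-blind law \(\overline M\) with
\(\|\widehat M-\overline M\|_1\le2/B\).
\item There is \(w:\cX\to[0,B]\) with \(\widehat Mw\le1\) and
\(\widehat M[wD_u]\ge(1-\gamma)(\xi u-\beta)\) for all \(u:\cX\to[0,1]\).
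\end{enumerate}
\end{lemma}

\begin{proof}
Write \(\widehat M=\widehat\nu\otimes\widehat P\). Let \((Y_t)\) be the chain
on \(\cX\) with kernel \(\widehat P_\pi\), and let \(\widehat\mu\) be its
discounted occupancy from \(\xi\). The set
\(U:=\{x:\widehat\mu(x)>B\widehat\nu(x)\}\) has \(\widehat\nu(U)\le1/B<1\).
Let \(T:=\inf\{t\ge0:Y_t\in U\}\) and \(h(x):=\E_x\gamma^T\), where
\(\gamma^\infty=0\). Outside \(U\), we have \(h=\gamma\widehat P_\pi h\).

If \(\xi h\ge\beta\), then \(\overline M:=\widehat M(\cdot\mid X\notin U)\) is
\(\beta\)-blind with witness \(h\). Since
\(\|\widehat M-\overline M\|_1=2\widehat\nu(U)\), alternative (a) holds.

Otherwise, define
\[
w(x):=\frac{1-\gamma}{\widehat\nu(x)}
\sum_{t\ge0}\gamma^t\Pr\nolimits_\xi(Y_t=x,\ t<T).
\]
This function vanishes on \(U\), and \(w\widehat\nu\le\widehat\mu\). Hence
\(w\le B\) and \(\widehat Mw\le1\). By the Markov property and telescoping,
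\[
\frac{\widehat M[wD_u]}{1-\gamma}
=\E_\xi\sum_{t<T}\gamma^t\{u(Y_t)-\gamma u(Y_{t+1})\}
=\xi u-\E_\xi\bigl[\gamma^Tu(Y_T);\,T<\infty\bigr]
\ge\xi u-\xi h.
\]
This proves (b).
\end{proof}

\section{Proofs of Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Write \(n=n_0\). Let \(\overline M\) be \(\beta\)-blind with witness \(h\), and
let \(\widehat J\) be the estimator for the candidates \(\{0,\eta h\}\). For a
data set with rewards in \(\{-1,1\}\), let \(\phi\in[0,1]\) be the probability,
over the randomness of the estimator, that \(\widehat J>\eta\beta/2\).

\emph{Step 1: The separating functions.}
For \(i\le n\) and a list \(o\) of the other \(n-1\) observations, let
\(\phi_{i,o}(x,r,s')\) be the value of \(\phi\) when observation \(i\) equals
\((x,r,s')\). Define
\[
\psi_{i,o}(x):=\sum_{s'}P_0(s'\mid x)
\{\phi_{i,o}(x,1,s')-\phi_{i,o}(x,-1,s')\}\in[-1,1],
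\]
and let \(\cG\) consist of all the products \(\psi_{i,o}D_h\). This set does
not depend on the environment. Its members take values in \([-1,1]\), and
\(|\cG|\le n(2|\cZ|)^{n-1}\le e^{nL}\). Each \(\psi_{i,o}\) is a function of
\(x\) alone, so \(\overline Mg=0\) for every \(g\in\cG\).

\emph{Step 2: Two reward laws.}
Fix \(M=\nu\otimes P\in\cM\), and let \(q:=h-\gamma P_\pi h\), which takes
values in \([-1,1]\). For \(j\in\{0,1\}\), \(r\in\{-1,1\}\), and all \((x,s')\)
with \(P(s'\mid x)>0\), set
\[
\Pr\nolimits_j(R=r\mid x,s')
:=\frac12\left\{1+j\,r\,q(x)\,\frac{\eta P_0(s'\mid x)}{P(s'\mid x)}\right\}.
\]
Condition~\ref{c:common} makes these valid probabilities. The mean reward is
\(j\eta q\), so \(Q^\pi=j\eta h\). The policy value is zero for \(j=0\) and at
least \(\eta\beta\) for \(j=1\). Let \(\mathsf O_j\) be the law of one
observation. The guarantee for \(\widehat J\) gives
\(\mathsf O_1^{\otimes n}\phi-\mathsf O_0^{\otimes n}\phi\ge1/3\). Moreover,
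\begin{equation}\label{eq:diff}
(\mathsf O_1-\mathsf O_0)(x,r,s')
=\frac\eta2\,r\,\nu(x)\,q(x)\,P_0(s'\mid x).
\end{equation}

\emph{Step 3: The hybrid argument.}
Expand
\[
\mathsf O_1^{\otimes n}-\mathsf O_0^{\otimes n}
=\sum_{i=1}^n\mathsf O_1^{\otimes(i-1)}\otimes(\mathsf O_1-\mathsf O_0)
\otimes\mathsf O_0^{\otimes(n-i)}.
\]
Some term integrates \(\phi\) to at least \(1/(3n)\). That term is an average
over \(o\), so some pair \((i,o)\) satisfies
\((\mathsf O_1-\mathsf O_0)\phi_{i,o}\ge1/(3n)\). By \eqref{eq:diff} and
\(\E_M[D_h\mid X]=q(X)\), the left side equals
\[
\frac\eta2\,\nu[\psi_{i,o}\,q]=\frac\eta2\,M[\psi_{i,o}D_h].
\]
Thus some \(g\in\cG\) has \((M-\overline M)g\ge2/(3n\eta)\ge1/(2n)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Set \(B:=4/\tau\) and \(\sigma:=\beta/(HB)\).

\emph{Step 1: A menu for each model.}
For each law \(\widehat M\) with full support, fix one alternative of
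Lemma~\ref{lem:dich} and define a set of functions, called its menu. In
case (a), the menu is a separating set for \(\overline M\). In case (b), with
weight \(w\), it is
\[
\{w/B\}\cup\{-wD_u/B:u\in\cU\}.
\]
All these functions take values in \([-1,1]\). Every menu has at most
\(G:=\max\{e^d,|\cU|+1\}\) members, and the choices do not depend on the true
environment.

Fix \(M\in\cM\). Say that \(\widehat M\) \emph{succeeds} if it is in case (b)
and its weight balances \(\cU\) under \(M\) with tolerance \(2\beta/H\). If
\(\widehat M\) does not succeed, we claim that its menu contains a function
\(g\) with
\begin{equation}\label{eq:margin}
(M-\widehat M)g\ge\sigma.
\end{equation}
In case (a), separation gives a margin of at least
\(\tau-2/B=\tau/2\ge\sigma\). In case (b), there are two ways to fail. If
\(Mw>2\), then \(w/B\) has margin at least \(1/B\ge\sigma\). If
\(M[wD_u]<(1-\gamma)(\xi u-2\beta)\) for some \(u\in\cU\), then \(-wD_u/B\) has
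margin at least \((1-\gamma)\beta/B=\sigma\).

\emph{Step 2: A short path to success.}
Start with the uniform law on \(\cZ\). While the current law \(\widehat M\)
does not succeed, take \(g\) satisfying \eqref{eq:margin} and move to
\(\widehat M'\propto\widehat Me^{\sigma g}\), which also has full support. By
Hoeffding's lemma,
\[
\mathrm{KL}(M\|\widehat M')-\mathrm{KL}(M\|\widehat M)
=-\sigma Mg+\log\widehat M[e^{\sigma g}]
\le-\sigma(M-\widehat M)g+\frac{\sigma^2}2
\le-\frac{\sigma^2}2.
\]
The divergence is nonnegative and initially at most \(L\). The path therefore
reaches a law that succeeds within \(T:=\lfloor2L/\sigma^2\rfloor\) moves.

\emph{Step 3: Counting.}
Consider all laws reachable from the uniform law in at most \(T\) moves of this
form, where now \emph{any} member of the current menu may be used. Let \(\cW\)
collect the weights of those laws that are in case (b). This set does not
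depend on \(M\), and by Step~2 it contains a balancing weight for each
\(M\in\cM\). Finally, \(|\cW|\le(G+1)^T\), where \(G+1\le e^d(|\cU|+2)\) and
\(T\le32H^2L/(\beta\tau)^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part (a), apply Lemma~\ref{lem:bal} to the fixed rules in \(\cW\), with
\(B=4/\tau\) and \(\kappa=2\beta/H\). Since \(|\cU_\cF|\le N^2\) and \(L\ge1\),
Theorem~\ref{thm:weights} gives
\[
B\Lambda\le\frac{cH^2L}{\beta^2\tau^3}\{d+\log(2N/\delta)\}.
\]
Substitution proves the bound.

For part (b), let \(\beta:=3c_0\varepsilon^2/H\), with \(c_0\le1/3\). By
Theorem~\ref{thm:nec}, part (a) applies with \(\tau=1/(2n_0)\) and
\(d=n_0L\). We have \(H\beta+H^2\alpha=4c_0\varepsilon^2\). Choose \(c_0\) so
that these two terms contribute at most \(\varepsilon^2/3\) to the bound. The
conditions on \(K\) and \(n\), with large enough constants, make the first and
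last terms each contribute at most \(\varepsilon^2/3\). Taking square roots
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Theorem~\ref{thm:nec} shows that (i) implies (ii).
Theorem~\ref{thm:weights} with \(\beta=\kappa/2\) shows that (ii) implies
(iii). Lemma~\ref{lem:bal} with \(\kappa=\alpha=c_0\varepsilon^2/H^2\) shows
that (iii) implies (iv). Finally, assume (iv) and fix \(f:\cX\to[0,1]\). The
class \(\cF=\{tf:0\le t\le1\}\) has \(N(\alpha)\le1+1/\alpha\). The estimator
\(\widehat J:=\xi\widehat Q^{(K)}\) satisfies
\(|\widehat J-J|\le\|\widehat Q^{(K)}-Q^\pi\|_{2,\xi}\), which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take \(B=C\), and fix \(j\le m\). We construct a rule that is \(0\)-balanced
under every \(M\in\cM_j\). Given \(Z_1,\dots,Z_{i-1}\), define
\[
\Psi_i(w,M):=\sum_{u\in\cU^*}A_{i-1}(u)\,M\ell_{w,u},
\qquad w\in[0,C]^{\cX},\quad M\in\cM_j.
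\]
This function is affine in each argument. For each \(M\), the ratio \(w_M\) is
feasible. It gives \(M\ell_{w_M,u}=0\) for \(u\in\cU_\cF\), by
\eqref{eq:flow}, and \(M\ell_{w_M,*}=-1\). Hence
\(\sup_M\min_w\Psi_i\le0\). By the minimax theorem, there is a single function
\(w_i\) with \(\Psi_i(w_i,M)\le0\) for all \(M\in\cM_j\). The rule uses this
\(w_i\). Under any \(M\in\cM_j\),
\[
\E\Bigl[\sum_uA_i(u)\Bigm|Z_1,\dots,Z_{i-1}\Bigr]
=\sum_uA_{i-1}(u)+\lambda\Psi_i(w_i,M)\le\sum_uA_{i-1}(u).
\]
It follows that \(\E\sum_uA_n(u)\le|\cU^*|\), so the rule is \(0\)-balanced.
Apply Lemma~\ref{lem:bal} to the \(m\) rules obtained in this way.
\end{proof}

\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:push}]
Let \(\overline M\) be \(\beta\)-blind with witness \(h\). Let \(\cG\) consist
of the functions \(\mathbf 1\{h(x)>t\}D_h\) for which \(\{h>t\}\) is nonempty.
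There are at most \(|\cX|\le e^L\) of them, and each has mean zero under
\(\overline M\).

Fix \(M\) in the class, and let \(\varphi(t):=\nu[(h-t)_+]\). For \(t\ge0\),
both \(\xi h\) and \(P_\pi h\) are at most \(t+C\varphi(t)\). Since \(\varphi\)
is continuous, \(C\varphi(0)\ge\beta\), and \(\varphi(1)=0\), some
\(t\in(0,1)\) satisfies \(C\varphi(t)=t/(2H)\). For this \(t\), we have
\(\beta\le3t/2\) and \(\nu(h>t)\ge\varphi(t)=t/(2HC)\). On \(\{h>t\}\),
\[
h-\gamma P_\pi h\ge t-\gamma t-\frac{t}{2H}=\frac{t}{2H}.
\]
Therefore \(M[\mathbf 1\{h>t\}D_h]\ge t^2/(4CH^2)\ge\beta^2/(9CH^2)\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let \(\overline M\) be the average of the laws \(M_\omega\), and set
\(\tilde\gamma:=\gamma(1-\eta)\ge\gamma/2\). The function
\[
h(y)=1,\qquad h(z)=0,\qquad h(i,\pm1)=\tilde\gamma/2,\qquad
h(i)=\tilde\gamma^2/2
\]
shows that \(\overline M\) is \(\gamma^2/8\)-blind. Fix \(g\) with
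\(|g|\le1\), and draw \(\omega\) uniformly. Up to an additive constant,
\(M_\omega g\) is a sum of \(p\) independent terms, each bounded by \(3/(4p)\)
in absolute value. Hoeffding's inequality gives
\[
\Pr\{(M_\omega-\overline M)g\ge\tau\}\le e^{-8p\tau^2/9}.
\]
A separating set must account for every \(\omega\), so \(d\ge8p\tau^2/9\). For
\(\eta>0\), Theorem~\ref{thm:nec} with \(\beta=\gamma^2/8\) then gives
\(n_0L\ge2p/(9n_0^2)\), which is the stated lower bound.

Now let \(\eta=0\), and suppose that \(Q^\pi=jf\) with \(j\in\{0,1\}\). If
\(\xi f\le\varepsilon\), output zero. Otherwise, \eqref{eq:flow}, the
Cauchy--Schwarz inequality, and \(M[w_M^2]\le4\) give
\(V:=M[D_f^2]\ge\varepsilon^2/(4H^2)\). The transitions are deterministic, so
\(\E[R\mid Z]=jD_f(Z)\). The statistic
\[
\sum_iD_f(Z_i)\{R_i-D_f(Z_i)/2\}
\]
has mean \((j-1/2)nV\) and variance at most \(9nV/4\). By Chebyshev's
inequality, its sign identifies \(j\) except with probability at most
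\(9/(nV)\). This probability is at most \(1/3\) once
\(n\ge108H^2/\varepsilon^2\).
\end{proof}

\end{document}
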